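# A Short Correctness Proof of Dantzig-Wolfe Decomposition for Cost Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal cost partition over abstraction heuristics can be computed by column generation, and an abstraction yields a new column exactly if it has no flow matching the current operator count. The existing derivation rests on Minkowski's theorem and repeated use of linear programming duality. Here we give a self-contained proof from one classical elimination lemma, which is proved in a paragraph and applied twice. The setting is the original one: operator costs are non-negative, partitioned costs may be negative, abstractions are restricted to their alive parts, and termination assumes that columns are chosen from a finite set. The lemma constructs such a set. We also give a short proof that redundant patterns can be replaced by smaller ones in tasks without conditional effects. It needs no check that the modified costs are free of negative cycles.

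## Introduction

Cost partitioning adds up admissible heuristics after distributing the operator costs among them. For abstraction heuristics, a linear program (LP) finds the best distribution (Katz and Domshlak 2010), even if the shares may be negative (Pommerening et al. 2015). Pommerening et al. (2021a) solve this LP with the decomposition of Dantzig and Wolfe (1960). They develop their main result in running text, and we state it as Theorem 1. Column generation over a finite set of rays ends with an optimal cost partition, it recognizes when it has one, and an abstraction supplies a column iff it has no flow consistent with the current operator count.

Their derivation first rewrites the LP using Minkowski's theorem that polyhedral cones are finitely generated. It then applies the duality theorem to the master problem and to the pricing problems. Alternatively, one can combine the method of Benders (1962) with the flow formulation of Pommerening, Helmert, and Bonet (2017), but the usual proof of Benders' method needs the same two theorems. Minkowski's theorem is commonly deduced from its converse, due to Weyl (1935), by a polarity argument (Schrijver 1998). Kaibel (2009) gives a direct induction.

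We show that the converse alone suffices. The algorithm does not need its rays to *generate* anything. It only needs finitely many rays that *detect* every operator count without a flow. One application of Weyl's result gives these rays together with the flow characterization, and a second handles the restricted master problem. Optimality is then one chain of inequalities. No extreme rays or Minkowski representation occur, and no outside theorem is used.

The tools are not ours. Weyl's result is proved below by Fourier-Motzkin elimination, as in the double description method (Motzkin et al. 1953). Deriving duality by elimination is classical (Kuhn 1956), and Martin (1999) develops general decomposition methods from projection, which is the closest earlier viewpoint we know. Our contribution is a short complete argument for cost partitioning. The vectors produced by elimination are already the required rays and operator counts, so no multipliers have to be tracked. The saving lies in the proof with all its dependencies written out, and we claim no faster algorithm.

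Pommerening et al. have a second theoretical result, on redundant patterns. They defer its proof to a technical report (2021b) and identify the exclusion of negative cycles as the hard step. We remove this step by comparing plans directly. This comparison refers to the outline in their conference paper, as we have not consulted the report.

We begin with notation and the elimination lemma. We then prove the main theorem, following the master and pricing problems in turn, and finish with the extensions.

## Background

### Planning

We fix a finite set $L$ of labels (operators) with costs $\mathit{cost}: L \to \mathbb{R}_{\geq 0}$. Functions on $L$ are treated as vectors and compared componentwise. For $c \in \mathbb{R}^L$ and a label sequence $\pi$, we write $c(\pi)$ for its total cost. Thus $c(\pi) = c \cdot y$, where the *operator count* $y$ of $\pi$ records how often each label occurs.

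An *abstraction* $\alpha_i$, for $1 \leq i \leq n$, is given by a finite transition system with states $\mathcal{S}_i$, transitions $T_i \subseteq \mathcal{S}_i \times L \times \mathcal{S}_i$, initial state $I_i$ and goal states $G_i$. A *plan* is the label sequence of a path from the initial state to a goal state, where paths may repeat states. Every plan of the original task is a plan of every abstraction.

As in Seipp and Helmert (2019), $h^{\alpha_i}(s, c)$ is the infimum of the costs under $c$ of all paths from $s$ to a goal state. We abbreviate $h^{\alpha_i}(I_i, c)$ to $h^{\alpha_i}(c)$.

A *cost partition* consists of $c_1, \dots, c_n \in \mathbb{R}^L$ with $\sum_i c_i \leq \mathit{cost}$. Its *value* is $\sum_i h^{\alpha_i}(c_i)$, and $h^{\mathrm{OCP}}$ is the supremum of all values. If some abstraction has no plan, then $h^{\mathrm{OCP}} = \infty$ by convention and there is nothing to compute. Otherwise we delete all states and transitions that lie on no path from $I_i$ to a goal state. This preserves the plans, and we call the resulting abstractions *alive*.

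### Finitely Generated Cones

The set of non-negative linear combinations of a finite set $A \subseteq \mathbb{R}^k$ is denoted by $\mathrm{cone}(A)$, with $\mathrm{cone}(\emptyset) = \{0\}$.

**Lemma 1** (Weyl). *For every finite $A \subseteq \mathbb{R}^k$ there is a finite $R \subseteq \mathbb{R}^k$ such that*

$$b \in \mathrm{cone}(A) \quad\text{iff}\quad r \cdot b \geq 0 \text{ for all } r \in R.$$

*In particular, $r \cdot a \geq 0$ for all $r \in R$ and $a \in A$.*

*Proof.* For $A = \emptyset$, take the unit vectors and their negatives. Now let $R$ work for $A$, and add a vector $a$. Scale the elements of $R$ by positive factors so that $r \cdot a \in \{-1, 0, 1\}$, and split $R$ into $R_-$, $R_0$ and $R_+$ accordingly. We have $b \in \mathrm{cone}(A \cup \{a\})$ iff $b - \lambda a \in \mathrm{cone}(A)$ for some $\lambda \geq 0$. This says that $r \cdot b \geq 0$ for all $r \in R_0$ and that some $\lambda$ satisfies

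$$\lambda \geq 0, \qquad \lambda \geq -q \cdot b \ \ (q \in R_-), \qquad \lambda \leq p \cdot b \ \ (p \in R_+).$$

Such a $\lambda$ exists iff no lower bound exceeds an upper bound. Hence $R_0 \cup R_+ \cup \{p + q \mid p \in R_+,\ q \in R_-\}$ works for $A \cup \{a\}$. ∎

## Application to Cost Partitioning

Let $\alpha_1, \dots, \alpha_n$ be alive. A *ray* of $\alpha_i$ is a real vector $\langle c, d, h \rangle$ with coordinates $c_\ell$ for $\ell \in L$, $d_s$ for $s \in \mathcal{S}_i \setminus \{I_i\}$, and $h$, that satisfies

$$d_s + c_\ell - d_t \geq 0 \quad \text{for all } s \xrightarrow{\ell} t \in T_i, \tag{1}$$

$$d_s - h \geq 0 \quad \text{for all } s \in G_i. \tag{2}$$

Here $d_{I_i}$ stands for the constant 0. The cost partitioning LP selects one ray per abstraction so that the $c$-components form a cost partition, and maximizes the sum of the $h$-components. Its value is $h^{\mathrm{OCP}}$ by the following standard fact about shortest paths.

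**Lemma 2.** *A pair $\langle c, h \rangle$ extends to a ray of an alive abstraction $\alpha_i$ iff $h \leq h^{\alpha_i}(c)$.*

*Proof.* Adding (1) along a plan $\pi$ and (2) at its last state gives $c(\pi) \geq h$.

Conversely, let $h \leq h^{\alpha_i}(c)$ and $u_s = h^{\alpha_i}(s, c)$. Then $u_s < \infty$ because $s$ can reach a goal state. Also $u_s > -\infty$, because $s$ is reachable and all plans cost at least $h$. Put $d_s = u_{I_i} - u_s$. Now (1) is the triangle inequality $u_s \leq c_\ell + u_t$, and (2) follows from $u_s \leq 0$ for goal states. ∎

We write $c_r$ and $h_r$ for the components of a ray $r$. Given a finite set $J_i$ of rays for each abstraction, let $J$ be their disjoint union. The *restricted master problem* (RMP) is

$$\text{Maximize } \sum_{r \in J} \delta_r h_r \quad \text{subject to} \quad \sum_{r \in J} \delta_r c_r \leq \mathit{cost}, \quad \delta \geq 0,$$

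and the *dual RMP* is

$$\text{Minimize } \mathit{cost} \cdot y \quad \text{subject to} \quad c_r \cdot y \geq h_r \text{ for all } r \in J, \quad y \geq 0.$$

A solution $\delta$ defines the cost functions $\mathit{cost}_i = \sum_{r \in J_i} \delta_r c_r$.

We say that $y$ *violates* $r$ if $c_r \cdot y < h_r$. The *pricing problem* $P_i(y)$ minimizes $c_r \cdot y - h_r$ over the rays of $\alpha_i$. As rays can be scaled, it is unbounded if $y$ violates one of them and has value 0 otherwise. A ray $r'$ *tightens* a ray $r$ of the same abstraction if $c_{r'} \leq c_r$ and $h_{r'} \geq h_r$. This covers the step in which Pommerening et al. saturate their cost functions.

Column generation starts from arbitrary finite sets $J_i$, usually empty, and repeats the following round:

1. If the dual RMP is infeasible, return $\infty$. Otherwise let $y$ be an optimal solution.
2. If $y$ violates no ray of any abstraction, return the functions $\mathit{cost}_i$ of an optimal RMP solution.
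3. Otherwise choose finitely many violated rays, at least one. Add each of them, or a ray that tightens it, to its set $J_i$.

The original method also needs $\mathit{cost} \geq 0$, since its first dual RMP is unbounded otherwise.

Finally, a *flow* in $\alpha_i$ *consistent with* $y$ consists of numbers $f_\tau \geq 0$ for $\tau \in T_i$ and $g_s \geq 0$ for $s \in G_i$ such that

$$\sum_{\tau \text{ labeled } \ell} f_\tau = y_\ell \quad \text{for all } \ell \in L, \tag{3}$$

$$g_s + \sum_{\tau \text{ leaves } s} f_\tau = \sum_{\tau \text{ enters } s} f_\tau \quad \text{for all } s \neq I_i, \tag{4}$$

$$\sum_{s \in G_i} g_s = 1, \tag{5}$$

where $g_s = 0$ for non-goal states.

**Theorem 1.** *For alive abstractions $\alpha_1, \dots, \alpha_n$ and $\mathit{cost} \geq 0$, the following hold.*

- **(a)** *Every feasible RMP solution $\delta$ defines a cost partition with $h^{\alpha_i}(\mathit{cost}_i) \geq \sum_{r \in J_i} \delta_r h_r$ for all $i$.*
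- **(b)** *The operator count of every plan of the task is feasible for the dual RMP. Either both restricted problems have optimal solutions of equal value, or the dual RMP is infeasible and $h^{\mathrm{OCP}} = \infty$.*
- **(c)** *A cost partition returned in step 2 is optimal, has value $\mathit{cost} \cdot y$, and satisfies (a) with equality.*
- **(d)** *If step 3 chooses its rays, up to positive scaling, from a fixed finite set $R$, then the method stops within $|R| + 1$ rounds.*
- **(e)** *Each $\alpha_i$ has a finite set $R_i$ of rays such that, for all $y \in \mathbb{R}^L$, the following are equivalent: $\alpha_i$ has a flow consistent with $y$; $y$ violates no ray of $\alpha_i$; $y$ violates no ray in $R_i$. In particular, step 3 can always choose from $R_1, \dots, R_n$.*

The next four subsections contain the proof.

### The Restricted Master Problem

The RMP constraint says that the functions $\mathit{cost}_i$ form a cost partition. Since (1) and (2) are homogeneous, $\sum_{r \in J_i} \delta_r r$ is a ray of $\alpha_i$. Applying Lemma 2 to this ray proves (a).

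### The Dual Restricted Master Problem

A plan $\pi$ of the task is a plan of each abstraction, so $c_r(\pi) \geq h_r$ for every ray $r$ by Lemma 2. This is the first claim of (b).

Apply Lemma 1 in $\mathbb{R}^L \times \mathbb{R}$ to the set consisting of all unit vectors and the vectors $\langle c_r, -h_r \rangle$ for $r \in J$. Its cone contains $\langle \mathit{cost}, -z \rangle$ iff the RMP has a solution of value at least $z$. The lemma expresses this by finitely many conditions $\mathit{cost} \cdot y \geq wz$, where each pair $\langle y, w \rangle$ satisfies $y \geq 0$, $w \geq 0$ and $c_r \cdot y \geq w h_r$ for all $r \in J$.

Conditions with $w = 0$ hold because $\mathit{cost} \geq 0$. Scaling the others to $w = 1$ leaves a finite set $Y$ of feasible dual solutions such that

$$\text{the RMP has a solution of value at least } z \quad\text{iff}\quad z \leq \mathit{cost} \cdot y \text{ for all } y \in Y.$$

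Moreover, all feasible $\delta$ and $y$ satisfy $\sum_r \delta_r h_r \leq \sum_r \delta_r c_r \cdot y \leq \mathit{cost} \cdot y$. If $Y \neq \emptyset$, both problems therefore attain the optimum $\min_{y \in Y} \mathit{cost} \cdot y$. If $Y = \emptyset$, the RMP is unbounded, so the dual RMP is infeasible and $h^{\mathrm{OCP}} = \infty$ by (a). This proves (b).

### The Pricing Problems

Suppose that the method stops in step 2 with solutions $y$ and $\delta$. Let $c_1, \dots, c_n$ be any cost partition with value greater than $-\infty$. By Lemma 2, each pair $\langle c_i, h^{\alpha_i}(c_i) \rangle$ extends to a ray, which $y$ does not violate. Using $y \geq 0$, then (b), then (a), we obtain

$$\sum_i h^{\alpha_i}(c_i) \;\leq\; \sum_i c_i \cdot y \;\leq\; \mathit{cost} \cdot y \;=\; \sum_{r \in J} \delta_r h_r \;\leq\; \sum_i h^{\alpha_i}(\mathit{cost}_i).$$

So the returned partition is optimal. Taking $c_i = \mathit{cost}_i$ forces equality throughout, and hence in each inequality of (a). This proves (c).

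Once $r$ has been chosen, $J$ contains a ray $r'$ that equals or tightens it. Every later $y$ satisfies $c_r \cdot y \geq c_{r'} \cdot y \geq h_{r'} \geq h_r$, so no positive multiple of $r$ is chosen again. This proves (d).

### The Dual Pricing Problems

Consider the following identity between linear forms in $\langle c, d, h \rangle$:

$$c \cdot y - h \;=\; \sum_{\tau = (s \xrightarrow{\ell} t) \in T_i} f_\tau \,(d_s + c_\ell - d_t) \;+\; \sum_{s \in G_i} g_s \,(d_s - h). \tag{6}$$

Comparing the coefficients of $c_\ell$, $d_s$ and $h$ gives exactly (3), (4) and (5). Thus a flow consistent with $y$ exists iff the form $c \cdot y - h$ lies in the cone of the left-hand sides of (1) and (2).

Let $R_i$ be the set that Lemma 1 provides for the coefficient vectors of these left-hand sides. Its elements satisfy (1) and (2), so they are rays, and a consistent flow exists iff $y$ violates none of them. If a consistent flow exists, then (6) is non-negative on every ray, so $y$ violates no ray at all. This proves (e) and completes the proof of Theorem 1. ∎

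### Choosing the Rays

If we start with $J_i = R_i$, the method stops in its first round. The RMP over these sets is therefore a finite master problem with value $h^{\mathrm{OCP}}$.

Pommerening et al. take their columns from finite sets that generate all rays. Such sets can replace the $R_i$, because a violated non-negative combination of rays has a violated summand. Part (d) also applies to rays read off simplex bases, as the pricing constraints do not depend on $y$ and have finitely many bases.

Some restriction on the choice is necessary, even for saturated cost functions. Take the single abstraction $I \xrightarrow{a} s \xrightarrow{b} s^*$ with goal $s^*$ and unit costs. In round $k$, choose $c = \langle 1, \theta_k \rangle$ and $h = 1 + \theta_k$, where $\theta_k = 1 - 2^{-k}$. The dual RMP then has the optimal solution $y = \langle 1 + \theta_k, 0 \rangle$, which violates the next ray. This run never ends.

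## Extensions

### Combining Labels and Delaying Subproblems

Call two labels equivalent in an abstraction if they connect the same pairs of states. Lowering every $c_\ell$ to the minimum of its class preserves (1) and (2), so it tightens a ray. The same holds for lowering $c_\ell$ to 0 if $\ell$ labels a self-loop at every state and nothing else. Tightening preserves violation by any $y \geq 0$, so pricing problems with combined labels find a violated ray whenever there is one.

Step 3 needs only one violated ray. Theorem 1 therefore also covers generating abstractions on demand, provided all of them are checked before stopping. Fixing $y_\ell = 0$ for a label without transitions in $\alpha_i$ amounts to adding the ray with $c_\ell = -1$ and all other coordinates 0.

### Restricting the Patterns

Now consider a task with finite-domain variables in which preconditions, effects and the goal are partial assignments. A *pattern* $P$ is a set of variables. A *$P$-plan* is an operator sequence that is a plan when all variables outside $P$ are ignored, and $h^P(c)$ is the infimum of $c(\pi)$ over all $P$-plans $\pi$. This is the heuristic of the projection to $P$.

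The *causal graph* has a *precondition edge* from $v$ to $w$ if some operator has a precondition on $v$ and affects $w$. It also joins any two variables affected by a common operator. A variable is *relevant* if a possibly empty path of precondition edges leads from it to a goal variable.

The following result is due to Pommerening et al. (2021a; 2021b), who adapt a criterion for non-negative cost partitioning by Pommerening, Röger, and Helmert (2013). The two replacements, and the idea of setting costs to 0 in the second, come from their outline.

**Theorem 2.** *For a task without conditional effects and with $\mathit{cost} \geq 0$, neither of the following changes to a finite collection of patterns affects $h^{\mathrm{OCP}}$:*

- **(a)** *replacing $P$ by $Q_1$ and $Q_2$, if $P$ is their disjoint union and no edge of the causal graph runs between them;*
- **(b)** *replacing $P$ by $P \setminus \{v\}$, if $v$ is not relevant.*

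Repeating (a) splits a pattern into its weakly connected components.

*Proof.* A $P$-plan is a plan for every subset of $P$. Hence $h^{Q_1}(c_1) + h^{Q_2}(c_2) \leq h^P(c_1 + c_2)$ and $h^{P \setminus \{v\}}(c) \leq h^P(c)$, so neither change increases $h^{\mathrm{OCP}}$.

For the converse, we translate plans for the new patterns into plans for the old ones. The translations also show that if an old pattern has no plan, then some pattern of the new collection has none, and both values are $\infty$. We may thus assume that all patterns have plans. We write $\pi|_O$ for $\pi$ with all operators outside $O$ deleted.

(a) Let $O_k$ be the set of operators affecting $Q_k$. Operators in $O_1$ do not mention $Q_2$, and those in $O_2$ do not mention $Q_1$. So if $\pi$ is a $Q_1$-plan and $\rho$ is a $Q_2$-plan, then $\pi|_{O_1}\, \rho|_{O_2}$ is a $P$-plan.

Given $c$ with $h^P(c) > -\infty$, define $c_1$ and $c_2$ on each operator $o$ by the first rule that applies.

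- If $o \in O_k$, give $c(o)$ to $c_k$ and 0 to the other function.
- If $o$ occurs in no $Q_k$-plan for some $k$, do the same for one such $k$.
- Otherwise give 0 to both.

In the last case, $o$ does not affect $P$ and occurs in a $Q_1$-plan $\pi\, o\, \pi'$ and a $Q_2$-plan $\rho\, o\, \rho'$. Then $\pi|_{O_1}\, \rho|_{O_2}\, o^m\, \pi'|_{O_1}\, \rho'|_{O_2}$ is a $P$-plan for every $m$, so $c(o) \geq 0$. Thus $c_1 + c_2 \leq c$ in all cases. Every $Q_1$-plan $\pi$ and $Q_2$-plan $\rho$ satisfy

$$c_1(\pi) + c_2(\rho) = c(\pi|_{O_1}\, \rho|_{O_2}) \geq h^P(c),$$

so $h^{Q_1}(c_1) + h^{Q_2}(c_2) \geq h^P(c)$. All other patterns keep their cost functions.

(b) Let $O$ be the set of operators affecting a relevant variable. The goal and the preconditions of these operators mention only relevant variables. For each pattern $X$ of the old collection, let $X'$ be its counterpart in the new one. Both contain the same relevant variables, and operators outside $O$ do not change these. So if $\pi$ is an $X'$-plan, then $\pi|_O$ is an $X$-plan.

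Given a cost partition $(c_X)$, let $c'_X$ agree with $c_X$ on $O$ and be 0 elsewhere. This is again a cost partition because $\mathit{cost} \geq 0$. Every $X'$-plan $\pi$ satisfies

$$c'_X(\pi) = c_X(\pi|_O) \geq h^X(c_X),$$

so $h^{X'}(c'_X) \geq h^X(c_X)$ for all $X$. ∎

Both displayed inequalities bound all plans, including those that repeat a cycle arbitrarily often. This is why the new cost functions need no separate check for negative cycles.

## Conclusions

We proved the correctness of column generation for optimal cost partitioning from one elimination lemma and the triangle inequality for goal distances. Applied to the pricing constraints, the lemma gives both the flow characterization and a finite set of columns that suffices for termination. Applied to the generated columns, it equates the two restricted master problems, after which one chain of inequalities justifies the stopping condition. The result on redundant patterns needs no linear programming and follows by deleting operators from plans and interleaving what remains.
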